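# On Goal Orderings in Invertible State Spaces and the Nearly Quadratic Time–Space Cost of Error-Free Black-Box Search

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of establishing that one state cannot be reached from another, which is what a reasonable or forced goal ordering asserts. We consider black-box search algorithms, which store states, generate successors and detect duplicates, but do not read state descriptions. There are two contributions. First, on invertible state spaces with $n$ states and $m$ edges, an error-free algorithm with $S$ bits of memory needs worst-case expected time $\Omega(mn/(S\log n))$. A deterministic algorithm needs this time even to find a plan that is known to exist. The model includes the jumping automata of Cook and Rackoff with arbitrarily many movable pebbles. For error-free automata, we thus obtain, up to one logarithmic factor, the tradeoff for undirected graph traversal sought by Beame, Borodin, Raghavan, Ruzzo and Tompa. Secondly, the bound applies to sound black-box tests for reasonable goal orderings, even on invertible planning problems that a single action solves. A weaker bound of $\Omega(m\sqrt{n/S})$ holds when all but one bit of each state may be read.

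## 1. Introduction

Planners have long tried to save search by finding out in which order their goals must be achieved. Koehler and Hoffmann (2000) made this precise with their *reasonable* and *forced* orderings. Both state that one goal is unreachable once another has been achieved, and both are PSPACE-hard to decide. The same authors observed that most benchmarks are *invertible*, and used this to show that their agenda-driven planner never has to retract a subplan.

Invertibility also helps with memory, which was the limiting resource in their experiments. In an undirected state space, reachability can be decided while storing very few states (Aleliunas et al., 1979; Reingold, 2008). This leads to the following question: If every action can be undone, can a search algorithm establish a goal ordering with little memory and without generating the same states over and over?

For graphs, this is an old problem. Breadth-first search and the random walk both have a time–space product of about $mn$. Beame et al. (1996, 1999) asked for a matching lower bound in the standard model of graph search, the jumping automaton. They proved a quadratic bound for automata with a single movable pebble. With many movable pebbles, no bound of the form $m^{1+\varepsilon}$ has to our knowledge been available, even for deterministic automata with polylogarithmic memory.

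We prove that time $T$ and space $S$ must satisfy

$$S\cdot T=\Omega(mn/\log n).$$

The bound holds on simple regular graphs of every even degree from $4$ to $n/16$, for all large even $n$. It applies to deterministic algorithms, and to randomized ones that never wrongly report unreachability. It needs no complexity-theoretic assumption. It does not apply to algorithms that may wrongly report unreachability with small probability, or to methods that analyze the action descriptions.

Section 2 defines the model and shows that a sound algorithm has to observe $\Omega(m)$ independent cycles. Section 3 contains the main argument, which shows that such cycles can be observed only rarely. Section 4 derives the tradeoff, applies it to goal orderings and discusses its tightness. Section 5 compares the result to earlier work, and Section 6 lists open questions.

## 2. Search in Invertible State Spaces

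We begin with state spaces and return to STRIPS problems in Section 4.3. Logarithms are to base 2.

**Definition 1 (Invertible State Space)** *An invertible state space consists of $n$ states, a start state $s$, a goal state $g$, and $d$ permutations $a_1,\dots,a_d$ of the states. For every $u$ and $i$ there is an edge with label $i$ from $u$ to $v=a_i(u)$. We say that it leaves $u$ with the letter $a_i$ and leaves $v$ with the letter $a_i^{-1}$. When directions are ignored, the $m=dn$ edges must form a simple graph. A plan is a sequence of letters leading from $s$ to $g$.*

A lower bound for these spaces is also a lower bound for general undirected graphs.

**Definition 2 (Black-Box Search Algorithm)** *A deterministic black-box search algorithm for given $n$ and $d$ has $p\ge2$ registers and $Q$ control states. Each register holds a state, initially $s$ or $g$. The algorithm observes which registers hold equal states. Depending on this observation, the control state and the step number, it either halts or performs a step. In a step it*

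1. *changes its control state,*
2. *copies registers to other registers in any way it likes, and*
3. *applies one letter to one register, which we call the moved register.*

*Its output is any function of the control states and observations that have occurred. Its time is the number of steps, and its space is $S=p\log n+\log Q$. A randomized algorithm is a probability distribution over deterministic ones with the same $p$ and $Q$.*

Only successor generations count as time. Computation, a clock and stored random bits are free. The definition contains the jumping automata of Cook and Rackoff (1980), with registers as pebbles. It also covers blind breadth-first, iterative-deepening, frontier and bidirectional search, with any caching policy that does not depend on how states are encoded.

We call an algorithm *sound* if it never reports that $g$ is unreachable when a plan exists.

### 2.1 The Hard State Spaces

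Let $N$ be sufficiently large, and let $2\le d\le N/16$. The *base graph* $H$ is drawn uniformly from all $d$-tuples of permutations of $\{1,\dots,N\}$ whose edges form a simple graph. Such tuples exist, for example $a_i(u)=u+i \bmod N$.

**Definition 3 (Twisted Space $H_x$)** *Let $x\in\mathbb F_2^{E(H)}$. The states of $H_x$ are the pairs $(v,b)$ of a vertex $v$ of $H$, called the position, and a bit $b$. An edge $e$ from $u$ to $v$ in $H$ yields edges with the same label from $(u,b)$ to $(v,b+x_e)$ for $b=0,1$. We set $s=(1,0)$ and $g=(1,1)$.*

Each $H_x$ is an invertible state space with $n=2N$ and $m=2dN$. The space $H_0$ consists of two disjoint copies of $H$ and has no plan.

The lower bound uses only one property of the distribution. In its statement, edges carry their label and direction.

**Lemma 1** *Let $D$ be a set of at most $N/8$ edges with $\Pr[D\subseteq H]>0$, and let $e\notin D$. Then $\Pr[e\in H\mid D\subseteq H]\le 2/N$.*

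**Proof:** Let $e$ lead from $u$ to $v$, and let $H$ contain $D$ and $e$. Choose an edge $(u',v')$ of $H$ outside $D$, with the same label as $e$, such that $u'$ is neither equal nor adjacent to $v$, and $v'$ is neither equal nor adjacent to $u$. There are at least $N-N/8-2(2d+1)\ge N/2$ choices.

Replace the two edges by $(u,v')$ and $(u',v)$. The result is again a simple base graph containing $D$. It determines $v'$ as the successor of $u$ and $u'$ as the predecessor of $v$, and hence it determines both $H$ and the choice made. So there are at least $N/2$ times as many base graphs containing $D$ as there are containing $D$ and $e$. ∎

**Lemma 2** *With probability $1-O(1/N)$, the component of vertex $1$ in $H$ has more than $N/16$ vertices.*

**Proof:** Otherwise $a_1$ and $a_2$ map some set of $k\le N/16$ vertices into itself. For a fixed set, reveal these $2k$ edges one at a time. By Lemma 1, they all end in the set with probability at most $(2k/N)^{2k}$. Summing over all sets gives at most

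$$\sum_{1\le k\le N/16}\Big(\frac{4ek}{N}\Big)^k\le\frac{4e}{N}\sum_{k\ge1}k\Big(\frac e4\Big)^{k-1}=O(1/N).\qquad∎$$

### 2.2 What a Sound Algorithm Must Observe

Consider a deterministic algorithm running on $H_0$. Each register has a *route*, which is a walk in $H$ from vertex $1$ to its position. Routes are initially empty, are copied with the registers, and grow by one edge when the register moves. The *vector* of a walk is the element of $\mathbb F_2^{E(H)}$ that records how often each edge is traversed, modulo 2.

**Definition 4 (Meeting, Rank)** *A meeting occurs when, after a step, the moved register has the same position as another register. Its vector is the sum of the vectors of the two routes. The rank of a run is the dimension of the span of its meeting vectors.*

The next lemma follows the two-copy argument of Beame et al. (1996).

**Lemma 3** *Suppose that the component of vertex $1$ has more than $N/16$ vertices, and that the first $T$ steps on $H_0$ have rank at most $dN/32$. Let $w$ be any sequence of letters. Then there is an $x$ such that*

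1. *$H_x$ has a plan, but $w$ is not one, and*
2. *the control states and observations on $H_x$ and $H_0$ agree through the first $T$ steps.*

**Proof:** Let the component have $k$ vertices. The vectors of the closed walks at vertex $1$ span its cycle space, which has dimension $(d-1)k+1>dN/32+1$. Let $M$ be spanned by the meeting vectors and by the vector of the walk that $w$ defines from vertex $1$. Then $\dim M\le dN/32+1$, so some closed walk at vertex $1$ has a vector $\gamma\notin M$.

Choose $x$ orthogonal to $M$ with $\langle x,\gamma\rangle=1$. In $H_x$, this closed walk leads from $s$ to $g$, while $w$ ends in a state with bit $0$. This proves the first claim.

For the second claim, let register $i$ hold $(v_i,b_i)$ on $H_0$, and let $z_i$ be the vector of its route. We maintain two statements by induction over the steps:

- On $H_x$, register $i$ holds $(v_i,b_i+\langle x,z_i\rangle)$.
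- If $v_i=v_j$, then $\langle x,z_i+z_j\rangle=0$.

Both hold initially. Together they imply equal observations, so the two runs perform the same next step. Copying preserves both statements. A move preserves the first by Definition 3, and the second because $x$ is orthogonal to all meeting vectors. ∎

A sound algorithm therefore has to accumulate rank $\Omega(m)$ before it can answer.

## 3. The Rank of a Short Run

In this section, we show that about $N/\log N$ consecutive steps contribute rank only $O(S)$. To do so, we

1. introduce *sketches*, which are patterns that a random base graph is unlikely to contain,
2. describe an *auditor*, which extracts a sketch from any run of high rank, and
3. count the sketches that the auditor can produce.

It does not suffice to count the cycles of the explored subgraph. A walk of $\ell$ steps typically crosses itself about $\ell^2/N$ times, so this approach stops near $\ell=\sqrt N$. The algorithm sees almost none of these crossings. It may nevertheless profit from them, because a later part of its route can follow an earlier part unnoticed. The auditor uncovers enough hidden crossings to explain all meetings, while asking few questions.

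**Definition 5 (Slice)** *Fix a step number and a configuration, that is, a control state and the contents of all registers. The corresponding slice of length $\ell$ consists of the next $\ell$ steps on $H_0$, or fewer if the algorithm halts.*

*Let $H^+$ be $H$ with a new vertex $*$ and $p$ anchor edges. The $i$-th anchor has a new label of its own and leads from $*$ to the initial position of register $i$. Within the slice, the route of this register begins as that anchor. The rank of the slice is defined from these routes as in Definition 4.*

Replacing each anchor by the vector of the register's earlier route is a linear map. Hence the rank of a run is at most the sum of the ranks of the slices into which it is cut.

For the rest of this section, the step number and the configuration are fixed independently of $H$. We write $L=p+\ell+1$.

### 3.1 Sketches

**Definition 6 (Sketch)** *A sketch is a graph $\Gamma$ with labelled directed edges, a start vertex $z$ and an ordering $e_1,e_2,\dots$ of its edges. Let $V_i$ consist of $z$ and the ends of $e_1,\dots,e_i$. Every vertex must lie in some $V_i$, and every $e_i$ must have an end in $V_{i-1}$. We call $e_i$ a chord if both ends lie in $V_{i-1}$, and a tree edge otherwise.*

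*A realization of $\Gamma$ is a map $f:\Gamma\to H^+$ that preserves incidences, labels and directions, and satisfies $f(e_i)\ne f(e_j)$ whenever $e_i$ is a chord and $j<i$.*

The tree edges form a spanning tree, so the number of chords is the dimension of the cycle space of $\Gamma$. A realization need not be injective.

**Lemma 4** *Let $\Gamma$ be a fixed sketch with at most $N/8$ edges and $R\ge p$ chords, at most $p$ of which have anchor labels. Then $\Gamma$ has a realization with probability at most $(N+1)(2/N)^{R-p}$.*

**Proof:** Fix one of the $N+1$ values of $f(z)$, and go through the edges in order. For a tree edge, one end already has an image. Reveal the edge of $H^+$ that leaves this image with the required letter, and fail if there is none.

For a chord, both ends already have images, so one particular edge must be present. By Definition 6, we fail if this edge has been revealed before. At any moment, the information obtained is exactly that $H$ contains the non-anchor edges revealed so far. By Lemma 1, each chord without an anchor label therefore succeeds with conditional probability at most $2/N$. ∎

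### 3.2 The Auditor

The auditor knows the algorithm and the initial configuration, but not $H$. It simulates the slice and maintains a sketch $\Gamma$ with a realization $f$ that it cannot see. Its only access to $H$ is through questions of the form "is $f(u)=f(v)$?".

Initially, $\Gamma$ is the star of the $p$ anchors, with a separate leaf for each register. Every route is represented by a walk in $\Gamma$ from the centre of this star. The *vertex of a register* is the end of its current walk. An initial part of the edge list, at first empty, is called *settled*. The start vertex and the settled tree edges form a tree $U$.

> **repeat**
>
> **if** there is an unsettled edge, let $e$ be the first one.
>
> - **(1)** If $e$ is a chord, settle it.
> - Otherwise, $e$ leaves a vertex $v$ of $U$ with some letter $a$ and ends in a vertex $w\notin U$.
>   - **(2)** If a settled edge leaves $v$ with $a$ and ends in $w'$, delete $e$ and merge $w$ into $w'$.
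>   - **(3)** If there is no such edge, call SEPARATE$(v,v')$ for each settled chord that leaves some vertex $v'$ with $a$. Then settle $e$.
>
> **else**
>
> - **(4)** If a step has been simulated, let $v$ be the vertex of the register moved last. Call SEPARATE$(v,v')$ for each register whose vertex $v'$ differs from $v$.
> - **(5)** Stop if the slice is finished. Otherwise simulate the next step, and append a new tree edge for its move.

Figure 1: The auditor.

In Figure 1, SEPARATE is always called on two distinct vertices of $U$. It either confirms that their images differ or performs a *closure*, which is defined below. After a closure, the current pass through the loop is abandoned and a new one begins.

If line (4) is completed without a closure, the moved register meets exactly those registers that have the same vertex. The bits of the registers on $H_0$ are known from the configuration and the copy operations. So the auditor knows the next observation and can carry out line (5).

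A call in line (3) concerns an edge and a chord, and a confirmation shows that these have different images. A call in line (4) concerns a step and a register. A call that has been confirmed for such a pair is skipped if the pair comes up again.

**Closures.** A closure is applied to a path $\pi$ in $U$ whose distinct ends have the same image, together with one of its edges, the *pivot*. It merges the two ends, so that $\pi$ becomes a cycle. An end of the pivot becomes the start vertex, and the edges are reordered as follows:

1. the edges of $\pi$, going around the cycle with the pivot last,
2. the other edges of $U$, by increasing distance from $\pi$,
3. the settled chords, in their old order,
4. the unsettled edges, in their old order.

Finally, all edges are declared unsettled. The pivot has become a chord, and every other edge has kept its type.

**Guarded paths.** The closures divide the auditor's work into *epochs*. Within an epoch, $U$ starts as a single vertex and grows only by new leaves. At the start of an epoch, the auditor computes the tree $U^*$ at which it would arrive if all further calls of SEPARATE were confirmed. This requires no questions. The tree $U^*$ has at most $L$ vertices, and $U\subseteq U^*$ holds throughout the epoch.

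The auditor then fixes a centroid decomposition of $U^*$. A vertex whose removal leaves components of at most half the size gets depth $0$, and these components are treated recursively, starting with depth $1$. Every path has a unique vertex of least depth, and this vertex is an ancestor, in the decomposition, of all other vertices of the path.

We call a path with at least one edge *guarded* if its vertex of least depth is one of its ends. Each vertex has at most $\log L$ proper ancestors, so $U^*$ has at most $L\log L$ guarded paths.

**The procedure SEPARATE$(v,v')$.** Let $\rho$ be the path from $v$ to $v'$ in $U$. The auditor goes through the guarded proper subpaths of $\rho$ by increasing length, skipping those already examined in this epoch. It examines $\rho$ itself last. For each path, it asks whether the ends have the same image.

If all answers are negative, the call is confirmed. At the first positive answer, the auditor performs a closure on that path $\pi$. If $\pi$ has one edge, this edge is the pivot. Otherwise the pivot is an edge of $\pi$ at its interior vertex of least depth. All ties are broken by a fixed rule.

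For example, let $\rho=U^*$ be a path $v_0,\dots,v_6$ whose edges all carry the same letter, and let $f$ wind it twice around a triangle. Closing $\rho$ would not yield a realization, since each edge of the triangle is used twice. But $v_3$ is the centroid, so a guarded path such as $v_0,\dots,v_3$ is found first. Its closure produces the triangle, and line (2) then folds the other three edges onto it. The next lemma shows that the order of the questions always has this effect.

**Lemma 5** *The following statements hold throughout the auditor's work.*

1. *The map $f$ is a realization, and it maps the walk representing each route to that route.*
2. *The image of a settled chord differs from the image of every other settled edge.*
3. *No two edges of $U$ leave the same vertex with the same letter.*

*Moreover, the number of chords equals the number of closures.*

**Proof:** All statements hold initially. We check each operation.

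Line (1) preserves statement 2, because a chord differs in image from all earlier edges.

In line (2), we have $f(w)=f(w')$, since at most one edge of $H^+$ leaves $f(v)$ with the letter $a$. Walks through $e$ are redirected through the settled edge. Both $w$ and $w'$ occur before all later edges, so these edges keep their types. The settled part does not change.

In line (3), suppose that a settled chord has the same image as $e$. Then it leaves some $v'$ with the letter $a$, and $f(v')=f(v)$. The confirmed calls exclude this, which gives statement 2. Statement 3 is preserved because line (2) did not apply.

Line (5) appends a tree edge, whose image is the edge traversed by the move.

It remains to consider a closure on a path $\pi$. We first show that the image of the pivot differs from those of all other edges of $\pi$. This is trivial if $\pi$ has one edge. Otherwise, let $u$ be the interior vertex of least depth, and let $y\ne u$ be any vertex of $\pi$. On the subpath from $u$ to $y$, the vertex of least depth is $u$ or $y$. This subpath is thus guarded, and it is shorter than $\pi$. It has therefore received a negative answer, which means that $f(y)\ne f(u)$.

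Consequently, only the two edges of $\pi$ at $u$ have images incident with $f(u)$. These images are not loops, since the neighbours of $u$ are not mapped to $f(u)$. By statement 3, they leave $f(u)$ with different letters. So they are different edges, as claimed.

We now check the condition of Definition 6 for the new order. The pivot is preceded only by edges of $\pi$. A formerly settled chord is preceded only by formerly settled edges, so statement 2 applies to it. A formerly unsettled chord has the same predecessors as before. Hence $f$ remains a realization. Statements 2 and 3 are vacuous after the closure, and exactly one chord has been added. ∎

### 3.3 Counting the Sketches

**Theorem 1** *Let $L\le N/(11\log N)$, and let $R\ge p$ be an integer. A slice with fixed step number and initial configuration has rank at least $R$ with probability at most $N^{p+1}2^{-R}$.*

**Proof:** Every epoch is finite. Suppose that the auditor stops after fewer than $R$ closures. For each meeting, the two representing walks end in the same vertex of the final sketch. Every meeting vector thus lies in the image under $f$ of the cycle space of the sketch. By Lemma 5, the rank is less than $R$.

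It therefore suffices to bound the probability of an $R$-th closure. We count the questions asked up to that moment.

- There are $R$ epochs, each with at most $L\log L$ questions about guarded proper subpaths.
- Each confirmed call in line (3) asks one further question. Fewer than $L$ edges are ever created and at most $R$ of them become chords, so there are at most $RL$ such calls.
- Each confirmed call in line (4) asks one further question. There are at most $p\ell\le RL$ such calls.
- At most $R$ further questions have positive answers.

The total is at most $W=RL(\log L+3)\le RL\log N$.

The auditor is deterministic, and every positive answer causes one closure. So the sketch after the $R$-th closure is determined by the positions of the $R$ positive answers in the sequence of questions. The number of possible sketches is at most

$$\binom{\lfloor W\rfloor}{R}\le(eL\log N)^R\le(eN/11)^R.$$

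Each has $R$ chords, fewer than $L\le N/8$ edges and at most $p$ anchor edges. The sketch that actually occurs has a realization by Lemma 5. By Lemma 4, the probability is at most

$$(eN/11)^R\,(N+1)\,(2/N)^{R-p}\le 2^{-R}N^{p+1}.\qquad∎$$

## 4. The Tradeoff and its Use for Goal Orderings

### 4.1 The Time–Space Tradeoff

**Theorem 2** *Let $n=2N$ be sufficiently large, $2\le d\le n/32$ and $m=dn$. Consider a black-box search algorithm with space $S$, and let*

$$T=\Big\lfloor 2^{-15}\,\frac{mn}{S\log n}\Big\rfloor.$$

1. *If the algorithm is sound, it reports unreachability on $H_0$ within $T$ steps with probability $O(1/n)$, taken over $H$ and its own random choices.*
2. *If the algorithm is deterministic, there is a space $H_x$ that has a plan, but on which it does not output a plan within $T$ steps.*

*In particular, deciding reachability without error requires worst-case expected time $\Omega(mn/(S\log n))$.*

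**Proof:** Fix a deterministic algorithm. We first show that its first $T$ steps on $H_0$ have rank at most $dN/32$ with probability at least $1-2^{-S}$.

If $S\ge N/400$, then $T\le dN/32$. All meeting vectors are supported on the at most $T$ traversed edges, so the claim is immediate.

Let $S<N/400$. Set $R=\lceil5S\rceil\le6S$ and $\ell=\lfloor N/(13\log N)\rfloor$. As $p+1\le 2S/\log N$, we have $L\le N/(11\log N)$. For large $N$ we also have $\ell\ge N/(14\log N)$. The $T$ steps are covered by at most $T/\ell+1$ slices, and

$$\Big(\frac T\ell+1\Big)R\le\frac{84\,TS\log N}{N}+6S\le\frac{dN}{64}+\frac{dN}{64}.\tag{1}$$

In particular, there are at most $n^2\le2^S$ starting step numbers. For each of them there are $Qn^p=2^S$ configurations. Furthermore, $N^{p+1}\le2^{2S}$. By Theorem 1, the probability that any of these slices has rank at least $R$ is at most $2^{4S-R}\le2^{-S}$. This union bound includes the configurations that actually occur. The claim now follows from (1).

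Together with Lemma 2, this shows that Lemma 3 applies with probability $1-O(1/n)$. Whenever it applies, a report of unreachability on $H_0$ within $T$ steps would be repeated on a space that has a plan. This proves part 1 for deterministic algorithms, and averaging gives it for randomized ones.

For part 2, choose an $H$ to which Lemma 3 applies. If the algorithm outputs a sequence on $H_0$ within $T$ steps, let $w$ be this sequence. Otherwise let $w$ be empty. On the resulting $H_x$, the algorithm either outputs no sequence within $T$ steps or outputs $w$, which is not a plan. ∎

For bounded degree and polylogarithmic memory, an error-free search thus has to generate the average state $n^{1-o(1)}$ times.

### 4.2 An Extension to Algorithms that Inspect States

A planner may evaluate heuristics or hash functions on its states. A weaker bound survives as long as these functions ignore a single bit. We call an algorithm *position-aware* if its decisions and output may also depend arbitrarily on the positions of its registers. The bit of a state remains accessible only through equality tests.

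**Theorem 3** *Parts 1 and 2 of Theorem 2 hold for position-aware algorithms with $T=\lfloor2^{-15}\,m\sqrt{n/S}\rfloor$.*

**Proof:** Lemma 3 remains valid, because the two runs in its proof have the same positions. If $S\ge N/400$, then again $T\le dN/32$.

Otherwise set $R=\lceil5S\rceil$ and $\ell=\lfloor\sqrt{RN}/8\rfloor$. For large $N$, we have $\ell\ge\sqrt{RN}/9$ and $L\le\sqrt{RN}/4\le N/8$. Call a move in a slice a *return* if it traverses an edge that is new to the slice and ends at a position already seen in it. By Lemma 1, each move is a return with conditional probability at most $2L/N$. So a fixed slice has $R$ or more returns with probability at most

$$\binom{\ell}{R}\Big(\frac{2L}N\Big)^R\le\Big(\frac{2eL^2}{RN}\Big)^R\le2^{-R}.$$

With fewer returns, the explored subgraph of $H^+$ has a cycle space of dimension at most $R+p\le2R$, and this space contains all meeting vectors. The same union bound as before shows that, with probability at least $1-2^{-S}$, the total rank is at most

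$$\Big(\frac T\ell+1\Big)2R\le18\,T\sqrt{6S/N}+12S\le\frac{dN}{32}.$$

The rest of the proof is unchanged. ∎

### 4.3 Reasonable and Forced Orderings

We recall the definitions of Koehler and Hoffmann (2000). Consider the reachable states in which an action has just achieved the goal $A$ while the goal $B$ is false. The ordering $B\le_fA$ is *forced* if $B$ cannot be achieved from any such state. The ordering $B\le_rA$ is *reasonable* if $B$ cannot be achieved from any such state without deleting $A$.

Given an invertible state space $G$, we define a STRIPS problem $\Pi(G)$ with the goals $\{A,B\}$ and the initial state $\{\mathit{home}\}$. A state $v\ne g$ of $G$ is represented by $\{at(v),A\}$, and $g$ is represented by $\{at(g),A,B\}$. We add two edges that join the initial state to $s$ and to $g$. For each direction of each edge, leading from a state $\sigma$ to a state $\sigma'$, there is an action

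$$\sigma\longrightarrow \mathit{ADD}\ \ \sigma'\setminus\sigma\quad \mathit{DEL}\ \ \sigma\setminus\sigma'.$$

Every action has an inverse, and $\Pi(G)$ satisfies the sufficient conditions for invertibility in Theorem 7 of Koehler and Hoffmann. Let $\Pi'(G)$ be the same problem without the two actions that return to the initial state. Both problems are solved by one action.

A *black-box test* is an algorithm as in Definition 2 that starts in the initial state and can use the additional actions. It also observes, for each register, which goals hold and which of the additional actions apply. It is *sound* if it never reports an ordering that does not hold.

**Theorem 4** *Let $n$ and $d$ be as in Theorem 2. The ordering $B\le_rA$ holds in every problem $\Pi(H_0)$. A sound black-box test with space $S$ that reports it within $T$ steps with probability at least $1/2$, over $H$ and its own random choices, satisfies $ST=\Omega(mn/\log n)$. The same holds for $B\le_fA$ and $\Pi'(H_0)$.*

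**Proof:** Only the two actions out of the initial state add $A$, and one of them also adds $B$. So $s$ is the only state in which $A$ has just been achieved while $B$ is false. The actions that delete $A$ are those that return to the initial state. Hence $B\le_rA$ holds in $\Pi(G)$, and $B\le_fA$ holds in $\Pi'(G)$, if and only if $G$ has no plan.

A test can be simulated on $G$ with three additional registers and one flag per register. Two of the new registers stay on $s$ and $g$, and a flag says that a register represents the initial state. This provides all additional observations. The additional actions become flag changes and copies, accompanied by a dummy move of the third new register. The simulation is sound, takes the same time and uses space $O(S)$. Theorem 2 applies. ∎

### 4.4 On the Tightness of the Bound

On the hard spaces of constant degree, the bound in part 1 of Theorem 2 is attained up to logarithmic factors.

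**Lemma 6** *For every $p\ge5$, there is an error-free randomized algorithm with space $O(p\log n)$ that decides reachability in expected time $O(dC+dC^2/p)$. Here $C$ is the worst-case expected time for a random walk to cover the component of $s$.*

**Proof:** For $k=1,2,4,\dots$, take a random walk of length $k$ from $s$, and report reachability if it meets $g$. Otherwise, check whether all $2d(k+1)$ successors of its states lie on the walk. This is done for $p-4$ successors at a time, replaying the walk for each batch. If all of them do, report unreachability.

Both answers are always correct. A round takes $O(dk+dk^2/p)$ steps, and it fails to give an answer with probability at most $2^{-\lfloor k/\lceil 2C\rceil\rfloor}$. Summing over the rounds gives the bound. ∎

For fixed $d$, a random tuple of permutations is simple with probability bounded away from zero, and is an expander with probability $1-o(1)$ (Friedman, 2008). Regular expanders have $C=O(N\log N)$ (Broder & Karlin, 1989). So for $p\le N$, almost all spaces $H_0$ are handled with $ST=O(mn\log^3n)$. We do not claim this upper bound for all state spaces.

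Soundness is also essential for these instances. If $H$ is an expander and $H_x$ has a plan, then a spanning tree of depth $O(\log n)$ yields a plan of length $O(\log n)$. A random walk then reaches $g$ in expected time $O(m\log n)$ (Aleliunas et al., 1979). An algorithm that may err can thus distinguish the instances quickly.

## 5. Summary and Comparison to Related Work

We have shown that error-free black-box search in invertible state spaces needs a nearly quadratic product of time and space, and that sound tests for goal orderings inherit this cost.

Koehler and Hoffmann (2000) show that deciding their orderings is PSPACE-hard, and they develop polynomial approximations. Theorem 4 is of a different kind: it is unconditional and is measured in the number of states. Their approximations read the action descriptions and lie outside our model. So do methods that exploit a succinct encoding, and our hard problems are not succinct. The theorem says that such analysis cannot in general be replaced by a cheap and sound search.

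The closest work is that of Beame et al. (1996), who prove a quadratic tradeoff when only one pebble may move. Their bound also applies to nondeterministic automata for nonconnectivity, which ours does not. For many movable pebbles without jumps, Beame et al. (1999) obtain a time bound of order $m\log n$ in sublinear space. Edmonds (1998) proves a bound of $n^{1+\Omega(1/\log\log n)}$ for jumping automata with $o(\log n/\log\log n)$ pebbles. His bound allows errors, so it is not subsumed by ours. Kosowski (2013, Section 4) summarizes this state of knowledge. For directed graphs, much larger lower bounds are known (Edmonds, Poon, & Achlioptas, 1999).

On the algorithmic side, Broder et al. (1994), Feige (1997) and Kosowski (2013) trade time for space using random walks from sampled landmarks. Feige reaches a product of $\tilde O(mn)$, and Kosowski reaches time $\tilde O(m+n^2/S)$. These algorithms may err and can jump to arbitrary vertices, so they do not conflict with Theorem 2.

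Several ingredients of our proof are known. Two copies of a graph with switchable edges were used by Borodin, Ruzzo and Tompa (1992) and by Beame et al. Cutting a run into slices and taking a union bound over configurations is the method of Borodin and Cook (1982). Lemma 1 is a standard switching argument. Lemma 4 reveals edges in the manner of Broder and Shamir (1987), and line (2) of the auditor is a fold in the sense of Stallings (1983). Guarded paths resemble the geometrically spaced checkpoints of Brent (1980). The birthday estimate behind Theorem 3 parallels the collision tradeoffs of Chakrabarti and Chen (2017) and Dinur (2020).

The new ingredient is the auditor. Its order of questions and its reordering of edges ensure that every positive answer adds one chord that is never lost. This allows slices of almost linear length, where the birthday estimate allows only length $\sqrt{NS}$.

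## 6. Outlook

Three questions remain open.

First, the factor $\log n$ in Theorem 2 comes entirely from the guarded paths, which are examined anew in every epoch. Reusing these answers across epochs might give $ST=\Omega(mn)$.

Secondly, we do not know whether the exponent in Theorem 3 is optimal. Visible positions permit cycle detection by hashing, so the true cost may be lower than in the black-box case.

A third question concerns algorithms that read entire states. The two copies of a position then have different names, and the linear-algebra argument of Lemma 3 no longer applies. A lower bound in that setting would cover heuristic search with arbitrary evaluation functions.
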